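# Sharp Windows for Space-Time-Frequency Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The count $2WT$ is a dimension because, to leading order, it does not depend on the detection threshold. We ask which fixed weightings of space-time give three-dimensional scalar waves a dimension in this sense as the bandwidth grows. Among weightings that fill a bounded connected open region, we find them all, assuming neither convexity nor smoothness. Apart from instantaneous snapshots, they are spherically symmetric about a point at rest, and they are parametrized by the plane arcs that satisfy a holomorphic extension condition.

No weighting that fills a ball of radius $R$ for a time $T$ has this property. We give an explicit infinite-dimensional family of weightings that do.

## I. Introduction

The eigenvalues of time and band limiting stay near one up to index about $2WT$ and then fall to zero [2]. Landau [3] proved the same step behaviour for regions of general shape in any number of variables.

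Hanlen and Abhayapala [1] sought the corresponding count for a wave field observed in a ball of radius $R$ for a time $T$. Bashar, Salehin and Abhayapala [4] gave a refined bound that depends on a detection threshold. Franceschetti [5] obtained threshold-free counts on a bounding surface by extending Landau's theorem. At a single frequency, shadow areas predict the corner of the spectrum [6]. The eigenvalues before the corner may be very uneven, however, and then different definitions of dimension disagree [7].

These works fix the geometry and count signals. We ask which geometries have a well-defined count.

> *How must an observer weight space and time so that the number of observable waves is independent of the threshold?*

The question has three parts.

1. Can the $R\times 2W\times T$ block of [1] be tapered to have a step spectrum? It cannot, if the taper fills the block.
2. Does any observation of positive duration have a step spectrum? An infinite-dimensional family does.
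3. Can such an observation, filling a connected region, be non-spherical or have a moving centre? It cannot.

As in [1], fields are scalar and filters are ideal. The window stays fixed while the bandwidth tends to infinity.

Section II poses the problem and Section III solves it. Section IV discusses the solution and Section V concludes. The appendix holds the proofs.

## II. Background

For large parameters, the bound of [1] over the band $F_o\pm W$ becomes
$$2WT\Big(F_o^2+\frac{W^2}{3}\Big)\Big(\frac{e\pi R}{c}\Big)^2. \tag{1}$$
Set $c=1$. The waves in this band are
$$\psi_a(x,t)=\int_B a(\xi)e^{2\pi i(\xi\cdot x-|\xi|t)}d\xi,\qquad B=\{\xi\in\mathbb R^3: F_o-W\le|\xi|\le F_o+W\},$$
with $a\in L^2(B)$ and $|B|=8\pi W(F_o^2+W^2/3)$.

A *window* is a nonzero finite positive measure $w$ on $\mathbb R^3\times\mathbb R$ with bounded support. Write $\|w\|$ for its mass. The form $\langle Aa,a\rangle=\int|\psi_a|^2dw$ defines a positive operator with trace
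$$\mathcal D=|B|\,\|w\|.$$
Its eigenvalues $\lambda_j$ are the gains of the observer's parallel channels. Limits are taken as $W\to\infty$ along any sequence of bands with $F_o\ge W$. We call $w$ *sharp* if
$$\#\{j:\lambda_j>\epsilon\}\sim\mathcal D\qquad\text{for every }0<\epsilon<1 .$$
A step of any other fixed height reduces to this case by rescaling $w$.

**Problem 1.** *Find the sharp windows.*

A wave packet follows a light ray $x=y+t\omega$, where $(y,\omega)\in\mathbb R^3\times\mathbb S^2$. We give rays the measure $dy\,d\omega$, with $d\omega$ of mass one. The packet's gain should be the light ray transform [8]
$$Lw(y,\omega)=\int w(y+t\omega,t)\,dt .$$
For a measure, $Lw$ is the image of $w\otimes d\omega$ under $(x,t,\omega)\mapsto(x-t\omega,\omega)$.

A *snapshot* is a window $1_\Omega(x)\,dx\,\delta_{t_0}(dt)$ with $\Omega$ bounded and open. It gives every ray gain zero or one, and this is Landau's case.

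The closest earlier classification that we know is Euclidean. Ilmavirta and Paternain [9] showed that a smooth strictly convex domain carrying a function with integral one on every chord must be a ball. Here only light rays are constrained, and the answer is richer.

## III. Dimensionality: Sharp Windows

The first result confirms the wave packet picture by standard semiclassical arguments.

**Theorem 1 (Ray criterion).** *A window is sharp if and only if $Lw=1_S$ for a measurable set $S$ of rays.*

A ray passes closest to the origin at time $u=-y\cdot\omega$, at the position $\rho=y+u\omega$. A *profile* is a positive $C^1$ function $b$ on a bounded open interval $I$ that tends to zero at both ends. It defines a set of rays, a plane domain and an arc:
$$S_b=\{u\in I,\ |\rho|<b(u)\},\qquad D=\{u+i\eta:u\in I,\ 0<\eta<b(u)\},\qquad \Gamma=\{u+ib(u):u\in I\}.$$
The normal to $\Gamma$ at $u+ib(u)$ meets the real axis at
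$$s\big(u+ib(u)\big)=u+b(u)b'(u). \tag{2}$$
Call $b$ *admissible* if $s$ extends to a continuous function on $D\cup\Gamma$ that is holomorphic in $D$ and has $\operatorname{Im}s\le0$.

**Theorem 2 (Existence).** *Let $b$ be a profile. A window with $Lw=1_{S_b}$ exists if and only if $b$ is admissible. In that case $b$ is real analytic. The window $w_b$ is unique, spherically symmetric and carried by*
$$U_b=\{(x,t):t\in I,\ |x|<\operatorname{dist}(t,\Gamma)\}.$$
*Its dimension is $\mathcal D=\pi|B|\int_Ib^2\,du$.*

Let $U$ be a bounded open subset of space-time, and let $S(U)$ be the set of rays meeting it. We say that $w$ *fills* $U$ if $w$ is carried by $U$ and $Lw$ gives positive mass to every subset of $S(U)$ of positive measure. Every integrable density on $U$ that is positive almost everywhere fills $U$. Also $w_b$ fills $U_b$, and a snapshot fills $\{|t-t_0|<\operatorname{dist}(x,\Omega^c)\}$.

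**Theorem 3 (Classification).** *A window that fills a bounded connected open set is sharp if and only if it is a snapshot or a spatial translate of $w_b$ for an admissible profile $b$.*

### A. Explicit windows

The simplest example of positive duration lives on a space-time ellipsoid:
$$w(x,t)=\frac1\pi\sqrt{\frac1{R^2}+\frac4{T^2}}\;\Big(1-\frac{|x|^2}{R^2}-\frac{4t^2}{T^2}\Big)_+^{-1/2}. \tag{3}$$
Along any ray the bracket is a quadratic in $t$ with leading coefficient $-(R^{-2}+4T^{-2})$. Every ray through the ellipsoid therefore has integral one. The arc $\Gamma$ is a half-ellipse with semi-axes $\sqrt{R^2+T^2/4}$ and $R$. Restoring $c$,
$$\mathcal D=\frac23\cdot2W\sqrt{T^2+(2R/c)^2}\,\Big(F_o^2+\frac{W^2}3\Big)\Big(\frac{2\pi R}{c}\Big)^2 .$$

**Theorem 4 (Slender windows).** *Let $\beta$ be holomorphic near $Q=\{v\in\mathbb C:\operatorname{dist}(v,[-1,1])\le2\delta\}$, positive on $(-1,1)$ and zero at $\pm1$. Suppose that $|\beta|<\delta^2$ and $|\beta''|<2$ on $Q$. Then $b=\sqrt\beta$ is admissible, and $w_b$ has the density*
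$$w_b(x,t)=\frac1\pi\,\frac{|\operatorname{Im}s|}{|t-s|^2},\qquad s=v+\tfrac12\beta'(v),\qquad (v-t)^2+\beta(v)=|x|^2, \tag{4}$$
*on $U_b$. Here $v$ is a non-real root in $Q$, and the density is zero where no such root exists.*

Any real analytic function on $[-1,1]$ that is positive inside and zero at the ends satisfies these hypotheses after multiplication by a small constant.

### B. Asymptotics

**Corollary (The $R\times2W\times T$ block).** *Let $K=\{|x|<R,\ 0<t<T\}$. No window that fills $K$ is sharp. The supremum of $\|w\|$ over sharp windows carried by $K$ is $(1+o(1))\pi R^2T$ as $T/R\to\infty$.*

Thus, letting $W\to\infty$ first, the best dimension attainable by sharp windows inside a long block is asymptotically (1) with $e$ replaced by $2$.

## IV. Discussion

In Landau's theorem the shape of the region plays no part in whether a dimension exists. Theorem 3 shows that, for windows filling a connected region, this freedom is lost once the observation lasts a positive time. A cube has a sharp snapshot, but no taper that fills a cube for a positive time is sharp.

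The block fails for a different reason. Its profile joins circular arcs to a straight segment, and Theorem 2 requires analyticity. Analyticity alone is not sufficient: equation (10) below shows that $u^2+b(u)^2$ must also be convex.

The number (2) is the time at which a boundary ray grazes the window. Formula (4) is a Poisson kernel whose pole is the grazing time of a complex ray through $(x,t)$. Complex tangents play a similar role in the limit shapes of Kenyon and Okounkov [10]. The function $\zeta^*$ in the proof of Theorem 2 is the Schwarz function [11] of $\Gamma$.

The proof of Theorem 3 uses two independent directions transverse to a ray. We make no corresponding claim for two-dimensional space.

## V. Conclusion

For broadband scalar waves in three dimensions, a threshold-free dimension is a special property of the window. Among windows filling a bounded connected open region, it belongs exactly to snapshots and to spherical windows with admissible profiles. The block of [1] cannot be filled by such a window. When $cT\gg R$, however, sharp windows inside it intercept all but a small fraction of its rays.

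## Appendix

### Proof of Theorem 1

*We bound a truncated trace using wave packets, compute the trace of $A^2$, and compare both with $\mathcal D$.*

Let $w_\omega$ be the image of $w$ under $(x,t)\mapsto x-t\omega$. Let $g(\cdot,\omega)$ be the density of its absolutely continuous part.

**1.** We claim that, for $\epsilon>0$,
$$\limsup|B|^{-1}\sum_j\min(\lambda_j,\epsilon)\le\iint\min(g,\epsilon)\,dy\,d\omega. \tag{5}$$
Let $A$ act on initial data, and extend it by zero outside the band. Take a radial Schwartz function $\varphi$ with $\|\varphi\|_2=1$ and $\hat\varphi$ compactly supported. The packets $e_{y,\xi}(x)=\varphi(x-y)e^{2\pi i\xi\cdot x}$ resolve the identity. Jensen's inequality then gives Berezin's bound [12]
$$\sum_j\min(\lambda_j,\epsilon)\le\iint\min(\langle Ae_{y,\xi},e_{y,\xi}\rangle,\epsilon)\,dy\,d\xi .$$

Each $\xi$ contributes at most $\|w\|$. Packets with spectrum outside $B$ contribute nothing, and those whose spectrum meets $\partial B$ occupy $\xi$-measure $o(|B|)$.

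For the other packets put $\omega=\xi/|\xi|$. As $|\xi|\to\infty$, we have $|\xi+\eta|-|\xi|-\omega\cdot\eta\to0$ uniformly for bounded $\eta$. By Plancherel's theorem, the function $y\mapsto\langle Ae_{y,\xi},e_{y,\xi}\rangle$ differs from $w_\omega*|\varphi|^2$ by $o(1)$ in $L^1$. This proves (5) with $w_\omega*|\varphi|^2$ in place of $g$.

Now concentrate $\varphi$ by dilation. The convolution tends to $g$ almost everywhere, and its mass outside a fixed large ball tends to zero. Bounded convergence gives (5).

**2.** Suppose that $Lw=g\le1$. The kernel of $A$ is $\hat w(\xi-\xi',|\xi'|-|\xi|)$. Bipolar coordinates give
$$\sum_j\lambda_j^2=\int_{|\tau|\le|\eta|}|\hat w(\eta,\tau)|^2\frac{J(\eta,\tau)}{2|\eta|}\,d\eta\,d\tau,\qquad J=4\pi\int r(r+\tau)\,dr .$$
In the last integral $r$ and $r+\tau$ lie in the band, and $2r+\tau\ge|\eta|$. Thus $J\le|B|$ by Cauchy–Schwarz, and $J/|B|\to1$ pointwise. Also
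$$\hat w_\omega(\eta)=\hat w(\eta,-\eta\cdot\omega), \tag{6}$$
and $\eta\cdot\omega$ is uniformly distributed on $[-|\eta|,|\eta|]$. Plancherel's theorem and dominated convergence give $|B|^{-1}\sum\lambda_j^2\to\iint g^2$.

**3.** Let $w$ be sharp. For $\epsilon=1$ the left side of (5) is at least $\|w\|$, which forces $Lw=g\le1$. Step 2 then gives $\iint g^2\ge\|w\|=\iint g$. So $g$ is an indicator.

Conversely, let $Lw=1_S$, so that $|S|=\|w\|$. The function $\Phi(\lambda)=\lambda^2-2\lambda+\min(4\lambda,1)$ is nonnegative for $\lambda\geq0$, and Steps 1 and 2 give $\sum\Phi(\lambda_j)=o(\mathcal D)$. For $0<\epsilon<1$ and $\delta>0$,
$$|1_{\lambda>\epsilon}-\lambda|\le\delta\lambda+C_{\delta,\epsilon}\Phi(\lambda).$$
Summing over the eigenvalues shows that $w$ is sharp. ∎

### Moments along rays

Since $\hat w$ is entire, (6) shows that $Lw$ determines $w$. In particular, $w$ is spherically symmetric whenever $Lw$ is rotation invariant.

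Suppose that $Lw=1_S$, and put $m_k=L(t^kw)$. Then $|m_k|\le C^k1_S$. For a tangent field $e(\omega)$ on the sphere, let $X_e=e\cdot\nabla_\omega$ and $Y_e=e\cdot\nabla_y$. Then
$$X_em_k=Y_em_{k+1} \tag{7}$$
in distributions. This follows by differentiation for smooth $w$ and by mollification in general.

The commutator $[X_e,Y_e]$ has component $-|e|^2$ along $\omega\cdot\nabla_y$. Hence a distribution annihilated by all $X_e$ and $Y_e$ is locally constant.

**Lemma.** *If $Lw=1_S$ with $S$ open, then every $m_k$ is real analytic on $S$.*

*Proof.* Move a given ray of $S$ to $y=0$, $\omega=(0,0,1)$. Put $\sigma=t+x_3$ and write nearby rays as
$$(x_1,x_2)=\xi+\sigma a,\qquad t-x_3=\upsilon+2a\cdot\xi+\sigma|a|^2 .$$
Here $(\upsilon,a,\xi)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$ are analytic coordinates. The moments $n_k=\int\sigma^kw\,d\sigma$ are related to $m_0,\dots,m_k$ by an invertible triangular analytic matrix. They satisfy $|n_k|\le C^{k+1}$ and, as for (7),
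$$(\partial_{a_j}-2\xi_j\partial_\upsilon)n_k=\partial_{\xi_j}n_{k+1}. \tag{8}$$

On a box about the origin, $n_0=2/(1+|a|^2)$. By induction, $n_k$ is there a polynomial in $\xi$ of degree at most $2k$. Chebyshev's growth bound gives $|n_k|\le C^{k+1}$, with a new $C$, for complex $|\xi_1|,|\xi_2|\le3$.

We use the following criterion [13, Prop. 8.4.2]. A distribution is analytic near a point if it agrees, on a fixed neighbourhood, with a bounded sequence $f_N$ of compactly supported distributions satisfying $|\hat f_N(\theta)|\le C(CN/|\theta|)^N$.

Choose cutoffs $\chi_N(\upsilon,a)$ supported in the box and equal to one on a fixed neighbourhood of the origin, with $|\partial^\gamma\chi_N|\le(CN)^{|\gamma|}$ for $|\gamma|\le N$ [13, Thm. 1.4.2]. For $\theta=(\tau,\alpha)$ put
$$P_{k,\gamma}(\xi)=\int n_k\,\partial^\gamma\chi_N\,e^{-i(\tau\upsilon+\alpha\cdot a)}\,d\upsilon\,da .$$
Choose $j$ with $|\alpha_j|$ largest. Take $r=1$ if $|\alpha_j|\ge4|\tau|$, and $r=3$ otherwise. Then $|\alpha_j-2\xi_j\tau|\ge|\theta|/C$ on the torus $|\xi_1|=|\xi_2|=r$.

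In the supremum norm on this torus, (8) and Bernstein's inequality for polynomials give
$$\|P_{k,\gamma}\|\le\frac C{|\theta|}\Big((k+1)\|P_{k+1,\gamma}\|+\max_{|\gamma'|=|\gamma|+1}\|P_{k,\gamma'}\|\Big).$$
Iterating $N$ times gives $\|P_{k,0}\|\le C_k(C_kN/|\theta|)^N$. By Cauchy's estimates, each coefficient of $n_k$ meets the criterion. ∎

### Proof of Theorem 2

*We reduce to a transport equation in the plane. The Cauchy transform of the weight along a ray then produces $s$. Conversely, $s$ produces a Cauchy transform on every ray.*

**1. Reduction.** Put
$$p=u^2+|\rho|^2,\qquad h(u)=u^2+b(u)^2,\qquad \Sigma=\{u\in I,\ u^2<p<h(u)\}.$$
A window with $Lw=1_{S_b}$ is unique and spherically symmetric, and it gives no mass to $x=0$.

The rays through $(x,t)$ satisfy $p=q+2ut$, where $q=|x|^2-t^2$. By Archimedes' theorem, $u=t-x\cdot\omega$ is uniform on $(t-|x|,t+|x|)$ when $x$ is uniform on a sphere.

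Let $\mu$ be the image of $w/(2\pi|x|)$ in the $(q,t)$ plane. For each $\omega$, the image of $w$ in the variables $(u,p,t)$ is then $\pi f$, where $f=du\otimes\mu$ on $\{(u-t)^2<q+t^2\}=\{p>u^2\}$. Hence
$$(\partial_u+2t\,\partial_p)f=0\qquad\text{on }\{p>u^2\}\times\mathbb R. \tag{9}$$
Conversely, the characteristics of (9) are intervals, so every finite positive solution comes from a spherically symmetric measure in this way.

The image of $dy$ is $\pi\,du\,dp$. Thus $Lw=1_{S_b}$ means that $f=1_\Sigma\,\nu_{u,p}(dt)\,du\,dp$ for probability measures $\nu_{u,p}$. Their moments are the $m_k$.

**2. Necessity.** By (9), $\partial_um_k+2\partial_pm_{k+1}=0$. With the Lemma, this gives $m_1=M(u)$ and $m_2=C(u)-\frac12M'(u)p$ on $\Sigma$, with $M$ and $C$ smooth. The jump conditions on $p=h(u)$ are $h'm_k=2m_{k+1}$. Therefore
$$m_1=\tfrac12h'=u+bb',\qquad m_2-m_1^2=\tfrac14h''(u)\,\big(h(u)-p\big). \tag{10}$$

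Identify $\Sigma$ with $D$ by $u=\operatorname{Re}\zeta$ and $p=|\zeta|^2$, and set
$$G_0(\zeta)=\int\frac{\nu_{u,p}(dt)}{\zeta-t}.$$
Since $\partial_{\bar\zeta}=\frac12\partial_u+\zeta\partial_p$, equation (9) reads $\partial_{\bar\zeta}\nu=(\zeta-t)\partial_p\nu$. So $\partial_{\bar\zeta}G_0=\partial_pm_0=0$ in distributions, and $G_0$ is holomorphic in $D$.

The imaginary part of $G_0$ is negative, and Cauchy–Schwarz gives $-\operatorname{Im}G_0\ge|G_0|^2\operatorname{Im}\zeta$. Hence $s=\zeta-1/G_0$ is holomorphic with $\operatorname{Im}s\le0$. By (10) the variance of $\nu$ tends to zero at $\Gamma$, so $s$ has the boundary values (2).

**3. The Schwarz function.** Now let $b$ be admissible. Since $\zeta-s\ne0$, the linear equation
$$(\zeta-s)\,v'=\zeta-v \tag{11}$$
has holomorphic solutions on the simply connected domain $D$. They are $C^1$ up to $\Gamma$. Along $\Gamma$ the equation becomes $dv/du=(\zeta-v)/(ib)$, which $v=u$ satisfies. Choose the solution with these boundary values.

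Follow the flow $\dot\zeta=\zeta-s(\zeta)$ from any point of $D$. Its imaginary part grows at least exponentially and its speed is bounded, so it reaches $\Gamma$ at a finite time $\tau_1$. Along it $\dot v=\zeta-v$, so
$$e^{\tau_1}v(\zeta(\tau_1))=v(\zeta(0))+\int_0^{\tau_1}e^\tau\zeta(\tau)\,d\tau .$$
The left side is real. Hence both $v$ and $\zeta^*:=2v-\zeta$ have negative imaginary part in $D$.

On $\Gamma$ we have $v'=1/(1+ib')\ne0$. So $v$ maps a one-sided neighbourhood of each point of $\Gamma$ bijectively onto a lower half-disc. In this coordinate $\zeta\zeta^*$ has the real boundary values $h(u)$, and (11) gives $d(\zeta\zeta^*)/dv=2s$. By reflection $h$, and hence $b$, is analytic. Near $\Gamma$ we have $\zeta\zeta^*=h(v)$ and $s=\frac12h'(v)$.

**4. A unique root.** Let $\operatorname{Im}z>0$, and let $(u,p)\in\Sigma$ correspond to $\zeta_0\in D$. We claim that
$$\zeta\zeta^*-2zv(\zeta)=p-2zu \tag{12}$$
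has exactly one root in $D$, counted with multiplicity. An equivalent form is
$$(\zeta-z)(\zeta^*-z)=(\zeta_0-z)(\bar\zeta_0-z).$$
The claim holds for $z=\zeta_0$, because $\zeta^*\ne z$. By Hurwitz's theorem and connectedness, it is enough to show that roots cannot approach $\partial D$ while $(z,\zeta_0)$ converges within its domain.

A limit point on $\Gamma$ with real part $u_1$ would give $h(u_1)-2zu_1=p-2zu$. Then $u_1=u$ and $p=h(u)$, which is false.

At a real limit point $t$ we would have
$$\zeta^*\to2u-t+\frac{|\zeta_0-t|^2}{t-z}.$$
This has positive imaginary part, contrary to Step 3. The claim follows.

**5. The window.** Put $G(z;u,p)=1/(z-s(\zeta))$ at this root. It is holomorphic in $z$, and $\operatorname{Im}(1/G)\ge\operatorname{Im}z$.

Near $\Gamma$, equation (12) reads $h(v)-2zv=p-2zu$. Let either $z\to i\infty$ along the imaginary axis, or $p\uparrow h(u)$ with $z$ fixed. The implicit function theorem gives a solution
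$$v=u+\frac{h(u)-p}{2z-h'(u)}\,(1+o(1)).$$
It lies in the lower half-plane, so it is our root. In both limits, therefore, $s\to\frac12h'(u)$.

A holomorphic self-map $F$ of the upper half-plane with $\inf\operatorname{Im}F/\operatorname{Im}z=1$ is the reciprocal Cauchy transform of a probability measure [14, Prop. 2.1]. The first limit thus gives
$$G(z;u,p)=\int\frac{\nu_{u,p}(dt)}{z-t},$$
with $\nu_{u,p}$ weakly continuous in $(u,p)$.

For fixed $z$, the function $G$ depends holomorphically on $p-2zu$. Hence $\partial_uG+2z\,\partial_pG=0$ in $\Sigma$. The implicit solution shows that $G$ is smooth up to $p=h(u)$, where $h'G=2(zG-1)$. Together these give
$$\partial_u(1_\Sigma G)+2\partial_p\big(1_\Sigma(zG-1)\big)=0\qquad\text{on }\{p>u^2\}.$$
By Stieltjes inversion, $f=1_\Sigma\,\nu_{u,p}\,du\,dp$ solves (9). Step 1 now yields a measure $w_b$ with $Lw_b=1_{S_b}$ and mass $\pi\int b^2$.

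**6. Support.** For $\mu$-almost every $(q,t)$, the chord $\{(u,q+2ut):(u-t)^2\le q+t^2\}$ lies in $\overline\Sigma$. It remains to exclude chords touching the closed graph of $h$, since all the others correspond to points of $U_b$.

A chord touching over a point of $I$ is tangent there. It spends $u$-length at least a constant times $\sqrt\epsilon$ in the strip $h-\epsilon\le p\le h$, whose area is $O(\epsilon)$.

A chord reaching an end of $I$ spends length $\epsilon$ over the last $\epsilon$ of that interval, where $\Sigma$ has area $o(\epsilon)$.

In each case the $\mu$-integral of the lengths is at most the area. By Fatou's lemma, both families of chords are $\mu$-null. ∎

### Proof of Theorem 3

*We show that the variance of time along a ray is quadratic on each wavefront. Either it vanishes identically, or it cuts out discs. Equation (7) then forces the discs to share one stationary centre.*

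Sufficiency follows from Theorems 1 and 2. For necessity, let $w$ be sharp and fill $U$. By Theorem 1, $Lw=1_S$ with $S=S(U)$, which is bounded, open and connected. By the Lemma, $m_1$ and the variance $V=m_2-m_1^2\ge0$ are analytic on $S$.

**1. Local form.** Use coordinates $(u,\omega,\rho)$, and call the plane of rays with given $(u,\omega)$ a *front*. Write $\nabla$ for the gradient on the sphere.

On $S$, equation (7) gives $Y_em_1=0$ and $Y_eV=X_em_1$. Since $X_eu=-e\cdot\rho$, locally
$$m_1=M(u,\omega),\qquad V=C(u,\omega)+\rho\cdot\nabla M-\tfrac12M_u|\rho|^2 . \tag{13}$$
If $V\equiv0$, then $m_1$ is a constant $t_0$ and $\int(t-t_0)^2dw=0$. So $w$ is a snapshot. Assume from now on that $V\not\equiv0$.

**2. Localization.** Fix a ray of $S$ on the front $(u_0,\omega_0)$. For small $\delta$, let
$$O=\{(u-u_0)^2+|\omega-\omega_0|^2<\delta^2\},$$
and let $\mathcal T$ be the union of the fronts in $O$. The right sides of (13) define analytic functions $M$ and $\tilde V$ on all of $\mathcal T$.

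Let $S'$ be the component of $S\cap\mathcal T$ containing the fixed ray. It contains a disc of fixed radius in each front of $O$. By analyticity, $m_1=M$ and $V=\tilde V$ throughout $S'$.

For each $(x,t)\in U$, the rays of $\mathcal T$ through $(x,t)$ form a connected set. Indeed, they are given by
$$(t-x\cdot\omega-u_0)^2+|\omega-\omega_0|^2<\delta^2 .$$
If this set is nonempty, the left side has second derivative at least $2-O(\delta)$ along unit-speed great circles in the cap $|\omega-\omega_0|<\delta$. This bound is uniform over $U$, so the set is geodesically convex for small $\delta$.

These rays all belong to $S$, so either all or none of them belong to $S'$. Restrict $w$ to the points of $U$ that lie on a ray of $S'$. On $\mathcal T$, the restriction has moments $\chi m_k$, where $\chi=1_{S'}$. Apply (7) to it with $k=0,1$. Using $Y_eM=0$ and $X_eM=Y_e\tilde V$, we obtain
$$(X_e-MY_e)\chi=0,\qquad \tilde V\,Y_e\chi=0\qquad\text{on }\mathcal T. \tag{14}$$

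**3. Discs.** By (14), $\chi$ is almost everywhere constant on each component of $\{\tilde V>0\}$.

Consider a front on which $\tilde V\not\equiv0$. Its part of $\{\tilde V>0\}$ is connected, by the form of (13). That part meets $S'$, because $\tilde V\ge0$ on a disc of $S'$. Hence every component of $\{\tilde V>0\}$ meets the open set $S'$, and $S'=\{\tilde V>0\}$ up to a null set.

Since $S$ is bounded, $M_u>0$ on every such front. There
$$\tilde V=\tfrac12M_u(\beta-|\xi|^2),\qquad \xi=\rho-\nabla M/M_u,$$
for a positive function $\beta$ of the front.

**4. The centre.** Near one such front, replace $u$ by the coordinate $\tau=M$, and write $u=\tau-H(\tau,\omega)$. Then $\nabla H=\nabla M/M_u$ and $\kappa:=1/(1-H_\tau)=M_u$.

At time $\tau$ the ray is at $P+\xi$, where $P=H\omega+\nabla H$. The derivative of $P$ along the sphere is the tangential map $\mathcal R=\nabla^2H+H\,\mathrm{Id}$.

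Along the field $X_e-MY_e$ we have $\dot\omega=e$ and $\dot y=-\tau e$. Differentiating $y+\tau\omega=P+\xi$ gives
$$\dot\tau\,\omega=\dot\tau(H_\tau\omega+\nabla H_\tau)+\mathcal Re+\dot\xi .$$
Since $\dot\xi\cdot\omega=-\xi\cdot e$, the $\omega$-component gives $\dot\tau=-\kappa\,\xi\cdot e$.

By (14) the field is tangent to $|\xi|^2=\beta$. So $2\xi\cdot\dot\xi=\beta_\tau\dot\tau+e\cdot\nabla\beta$ there, which is
$$2\kappa(\xi\cdot e)(\xi\cdot\nabla H_\tau)-2\,\xi\cdot\mathcal Re=e\cdot\nabla\beta-\kappa\beta_\tau\,\xi\cdot e .$$
This holds for all $e,\xi\perp\omega$ with $|\xi|^2=\beta$.

Take the part even in $\xi$. Choosing $\xi\perp e$ gives $\nabla\beta=0$, and then $\nabla H_\tau=0$. The odd part gives $\mathcal R=r(\tau)\,\mathrm{Id}$, where $r=\frac12\kappa\beta_\tau$.

Hence $P=x_0(\tau)+r(\tau)\omega$ and $H=x_0(\tau)\cdot\omega+r(\tau)$. Since $\nabla H_\tau=0$ on an open set of directions, $x_0$ is constant. Translate it to the origin. Then $m_1$ and $V$ are annihilated by infinitesimal rotations on an open subset of $S$. By analyticity this holds on all of $S$.

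**5. The profile.** Every local expression (13) now reads $\tilde V=C(u)-\frac12M'(u)|\rho|^2$. By Step 3, each $S'$ equals $\{|\rho|^2<\beta\}$ over $O$ up to a null set, with $\beta=2C/M'$. This meromorphic function is bounded above and away from zero, so it is analytic and positive.

Over any common open set of fronts, two such sets overlap in positive measure, so their functions $\tilde V$ and $\beta$ agree. Thus $S=\{|\rho|^2<\beta(u,\omega)\}$ up to a null set, where $\beta=0$ on fronts missing $S$.

For a test function $\phi$, consider the smooth function $E(\omega)=\int\phi(t-x\cdot\omega)\,dw$. For almost every $\omega$,
$$E=\pi\int\phi\,\beta\,du,\qquad \nabla E=-\int\phi'(u)\,\rho\,1_S\,dy=0,$$
because the discs are centred. So $\beta$ is almost everywhere a function of $u$ alone. It is positive and analytic on the open interval $I=u(S)$, and zero elsewhere.

The window is therefore spherically symmetric, and (9) holds with $h=u^2+\beta$. Integrating $\partial_um_0+2\partial_pm_1=0$ in $p$ gives $\partial_u(h-p)_+=2m_1$, which is bounded. So $(h-p)_+$ has a continuous version on $\{p>u^2\}$. It vanishes for $u\notin I$, and hence $\beta\to0$ at the ends of $I$.

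Thus $b=\sqrt\beta$ is a profile and $Lw=1_{S_b}$. By Theorem 2, $b$ is admissible and $w=w_b$. ∎

### Proof of Theorem 4

*We construct $s$ by Rouché's theorem and then invert the Cauchy transform.*

For $\zeta\in D\cup\Gamma$, the function $(v-\zeta)^2+\beta(v)$ has exactly two zeros in $Q$, by Rouché's theorem. A real zero occurs only if $\zeta\in\Gamma$.

For $\zeta=u+ib(u)$, one zero is $u$. The other satisfies
$$v-u+\int_0^1\beta'\big(u+\theta(v-u)\big)\,d\theta=2ib(u),$$
so it lies in the upper half-plane, because $|\beta''|<2$. The first zero has $dv/d\zeta=1/(1+ib')$, and so enters the lower half-plane as $\zeta$ moves down.

By connectedness, for each $\zeta\in D$ exactly one zero $v(\zeta)$ lies in the lower half-plane. It is holomorphic and tends to $u$ on $\Gamma$. The function $s=v+\frac12\beta'(v)$ has the boundary values (2), and $\operatorname{Im}s<0$ because $|\beta''|<2$. So $b$ is admissible. This $v$ solves (11), and $\zeta\zeta^*=h(v)$ throughout $D$.

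Fix $(u,p)\in\Sigma$. Equation (12) becomes
$$z=\Psi(v):=\frac{h(v)-p}{2(v-u)},\qquad\text{and}\qquad G=-\frac1{(v-u)\Psi'(v)}.$$
Hence $G$ is bounded near every real $t$ other than the finitely many critical values of $\Psi$ on $Q$. At those values, $(z-t)G\to0$ as $z\to t$. So $\nu_{u,p}$ has no singular part, and its density is $-\pi^{-1}\operatorname{Im}G(t+i0)$.

As $z\to t$, each limit point of $v$ solves $(v-t)^2+\beta(v)=|x|^2$. For $(x,t)\in U_b$, Rouché's theorem gives exactly two roots in $Q$. They are either both real or complex conjugate. This gives (4). ∎

### Proof of the Corollary

The rays meeting $K$ form $S_b$ with $b^2=R^2-\operatorname{dist}(u,[0,T])^2$. This profile is $C^1$ but not analytic. Theorems 1 and 2 give the first assertion.

A sharp window carried by $K$ has
$$\|w\|\le|S(K)|=\pi R^2T+\tfrac43\pi R^3 .$$
For the lower bound, translate and dilate so that the time interval is $(-1,1)$; these operations preserve admissibility. Fix $n$. When $R/T$ is small enough, Theorem 4 applies to $\beta=R^2(1-u^{2n})$. The resulting window is carried by $U_b\subset K$ and has mass $\frac{2n}{2n+1}\pi R^2T$. Since $n$ is arbitrary, the result follows. ∎
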